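# A DETERMINANT PROOF THAT RELAXATION CONVERGES FOR CONSISTENT SEMI-DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kahan proved that non-stationary relaxation converges geometrically on a consistent Hermitian positive semi-definite system. The directions come from a finite set, every $L$ consecutive ones span the space, and the relaxation factors stay in a disc about 1 of radius less than 1. We prove this from Pythagoras' theorem and the fact that adding a multiple of one row to another preserves a determinant. The proof needs no compactness argument, no estimate of the intermediate iterates and no angles between subspaces. It gives an explicit contraction factor for $L$ steps which does not depend on $L$. Short proofs of Kahan's divergence results are added.

---

Consider solving $Ay=c$, where $A$ is Hermitian and positive semi-definite, by the iteration

$$y_{n+1}=y_n+(1+\delta_n)\,\frac{q_n^*(c-Ay_n)}{q_n^*Aq_n}\,q_n .$$

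Suppose that a solution exists, that the $q_n$ are drawn from a finite set, that every $L$ consecutive ones span the space, and that the complex numbers $\delta_n$ satisfy $|\delta_n|\le d<1$. The main theorem of Kahan (1966), a non-stationary companion to results of Keller (1965), has two conclusions. Every $L$ steps reduce the error, measured in the semi-norm of $A$, by a fixed factor $\lambda<1$. And the $y_n$ themselves converge geometrically to a solution.

The difficulty is to find one $\lambda$ that serves for all admissible directions and factors. I know of three ways in which this has been done.

* Kahan examines the case of equality to show that each product of $L$ steps has norm less than 1. He then appeals to continuity and compactness in the $\delta$'s. No value for $\lambda$ results.
* One may bound how far the iterate drifts during $L$ steps, and combine this with a lower bound expressing that the directions span. See Bauschke and Borwein (1996) or, for the cyclic case, Dai and Schön (2014). The factor so obtained deteriorates as $L$ grows.
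* One may follow, by induction, the angles made with a nested sequence of subspaces. Meany (1969) obtained a determinant bound for exact projections, and Patel, Jahangoshahi and Maldonado (2019, section 4.1) carried his induction over to dependent directions. Güntürk and Thao (2019) treat relaxed projections and obtain a factor independent of $L$; see also Bauschke and Tung (2026).

The proof below replaces this step by an identity. The residuals met when new directions first appear are linear forms in the starting error, and *the determinant of these forms does not depend on the $\delta$'s or on the other steps*. Uniformity therefore needs no argument of its own. The first two proofs above are not long, so the gain lies less in the number of lines than in removing that argument while sharpening the conclusion.

The triangular relation behind the identity is familiar. It occurs in section 4 of Kahan's report, and in the work of Kwapień and Mycielski (2001) and Szwarc (2005) on Kaczmarz's method. For real vectors and $d=0$, our bound is essentially that of Meany and of Patel et al. What I have not seen elsewhere is the derivation by taking the determinant of the triangular relation, or the resulting bound for $d>0$.

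There are four sections. Section 1 treats the identity matrix and section 2 passes to a general $A$; these two contain the whole proof. Section 3 gives some consequences and limitations. Section 4 deals with inconsistent and indefinite systems.

## 1.) Relaxation for the Identity Matrix

Write $\|x\|=\sqrt{x^*x}$. Let $p_1,\dots,p_L$ span $\mathbb C^R$, each having length 1 or 0, and let $|\delta_m|\le d<1$. Starting from an error $x_1$, put

$$\eta_m=p_m^*x_m,\qquad x_{m+1}=x_m-(1+\delta_m)\eta_m p_m\qquad(m=1,\dots,L).\tag{1}$$

Step $m$ multiplies the component of $x_m$ along $p_m$ by $-\delta_m$ and leaves the orthogonal component alone. By Pythagoras' theorem,

$$\|x_m\|^2-\|x_{m+1}\|^2=(1-|\delta_m|^2)\,|\eta_m|^2\ \ge\ (1-d^2)\,|\eta_m|^2 .\tag{2}$$

Call $m$ *fresh* if $p_m$ is not in the span of its predecessors. There are exactly $R$ fresh indices. The corresponding rows $p_m^*$, taken in order, form a non-singular matrix $P$.

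Now hold the $p$'s and $\delta$'s fixed and let $x_1$ vary. Each $\eta_m$ is a linear form in $x_1$, so the column of fresh $\eta_m$ equals $Hx_1$ for some $R\times R$ matrix $H$. By (1),

$$\eta_m=p_m^*x_1-\sum_{k<m}(1+\delta_k)(p_m^*p_k)\,\eta_k .$$

By induction, then, $\eta_m$ is $p_m^*x_1$ plus a combination of the earlier forms $p_k^*x_1$. Only fresh $k$ are needed in that combination, since any other $p_k$ is a combination of earlier fresh ones. Thus $H$ comes from $P$ by adding multiples of earlier rows to later rows, and

$$\det H=\det P .$$

Put $F=\sqrt{1-d^2}\,H$. Summing (2), and dropping the terms on the right that are not fresh, gives

$$\|x_{L+1}\|^2+\|Fx_1\|^2\le\|x_1\|^2\qquad\text{for all }x_1 .$$

So no singular value of $F$ exceeds 1. The least of them is consequently no smaller than their product, which is $|\det F|$. Hence $\|Fx_1\|\ge|\det F|\,\|x_1\|$, and

$$\boxed{\ \|x_{L+1}\|^2\le\bigl[\,1-(1-d^2)^R\,|\det P|^2\,\bigr]\,\|x_1\|^2 .\ }\tag{3}$$

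## 2.) Relaxation for a Semi-Definite Matrix

Let $A$ be an $N\times N$ Hermitian positive semi-definite matrix of rank $R\ge1$, and let $y$ be any solution of $Ay=c$. (If $A=0$, every vector is a solution.) Write $\|v\|_A=\sqrt{v^*Av}$.

The directions $q_n$ are taken from a set $\{f_1,\dots,f_M\}$ so that every $L$ consecutive ones span $\mathbb C^N$, and $|\delta_n|\le d<1$. Scaling a direction does not alter the step along it, so we may suppose that each $f_j^*Af_j$ is 1 or 0. The iteration is then

$$\eta_n=q_n^*(c-Ay_n),\qquad y_{n+1}=y_n+(1+\delta_n)\eta_nq_n .\tag{4}$$

If $q_n^*Aq_n=0$, then $Aq_n=0$ and (4) gives $\eta_n=0$, which agrees with Kahan's convention for that case.

Let $\varphi=\max_j\|f_j\|$. Let $\Delta>0$ be the least non-zero principal minor of order $R$ of the Gram matrix $(f_i^*Af_j)$, and put

$$\lambda=\bigl[\,1-(1-d^2)^R\Delta\,\bigr]^{1/2}<1 .$$

Factor $A=B^*B$, where $B$ is $R\times N$ and has rank $R$, and set

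$$x_n=B(y-y_n),\qquad p_n=Bq_n .$$

Then $\|x_n\|=\|y-y_n\|_A$, each $p_n$ has length 1 or 0, and (4) turns into (1). Any $L$ consecutive $p$'s span $\mathbb C^R$. For their matrix $P$, the number $|\det P|^2=\det PP^*$ is one of the non-zero minors just mentioned. So (3) gives

$$\|x_{n+L}\|\le\lambda\|x_n\| .$$

Next, $\|y_{m+1}-y_m\|\le2\varphi|\eta_m|\le2\varphi\|x_m\|$, and by (2) the norms $\|x_m\|$ never increase. Summing in groups of $L$, we get

$$\sum_{m\ge n}\|y_{m+1}-y_m\|\le\frac{2\varphi L}{1-\lambda}\,\|x_n\| .$$

Hence $y_n$ has a limit $y_\infty$. This limit is a solution because $c-Ay_n=B^*x_n\to0$. (The reduction to the identity matrix and the summing of the steps follow Kahan's plan.) We have proved his theorem, with explicit constants.

> **Theorem.** *Let $A\neq0$ be Hermitian positive semi-definite and let $Ay=c$. Let the $q_n$ come from a finite set, with every $L$ consecutive ones spanning the space, and let $|\delta_n|\le d<1$. Then from any $y_1$ the iteration (4) converges to a solution $y_\infty$. With $\lambda<1$ and $\varphi$ as above, for all $n\ge1$ and $k\ge0$,*
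> $$\|y-y_{n+kL}\|_A\le\lambda^k\|y-y_n\|_A,\qquad \|y_\infty-y_{n+kL}\|\le\frac{2\varphi L}{1-\lambda}\,\lambda^k\,\|y-y_n\|_A .$$

## 3.) Some Consequences and Limitations

Inequality (3) holds for every admissible choice of $x_1$, of the $p$'s and of the $\delta$'s. The directions and factors in the theorem may therefore depend on the iterates. This covers Kahan's treatment of roundoff, in which a rounded coordinate step is regarded as an exact step with an altered $\delta_n$, so long as the altered value still satisfies $|\delta_n|\le d$.

Since $\lambda$ does not involve $L$, a run of steps of any length reduces $\|y-y_n\|_A$ by the factor $\lambda$, provided its directions span the space.

Block relaxation with finitely many blocks $Q$, each having $Q^*AQ$ non-singular, is a special case of (4). The block correction

$$(1+\delta)\,Q(Q^*AQ)^{-1}Q^*(c-Ay_n)$$

depends on $Q$ only through its column space, so we may take $Q^*AQ=I$. It is then the sum of the successive corrections (4) along the columns of $Q$, all with the same $\delta$.

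Determinants also limit how fast the iteration can be. For directions and factors of period $L$, Kahan states that the contraction factor is at least

$$\prod_{m=1}^{L}|\delta_m|^{1/R},$$

but omits the proof. The device of his 1958 theorem on over-relaxation supplies it. Step $m$ of (1) has determinant $-\delta_m$, or 1 if $p_m=0$. The product of the $L$ steps is an $R\times R$ matrix, so it has an eigenvalue whose modulus is at least the displayed number.

The bound (3) is attained when $R=L=1$ and $|\delta_1|=d$, and when $R=L=2$ and $d=0$. For large systems, however, it can be very pessimistic. Take the circulant of order $N\ge3$ with 1 on the diagonal and $-\tfrac12$ in the cyclically adjacent places, and use the coordinate directions. Then $\Delta=N/2^{N-1}$. For such matrices and moderate $L$, the drift estimates cited above give much better numerical rates.

## 4.) Inconsistent and Indefinite Systems

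Nothing in this section is needed for the theorem. Let $A$ now be any Hermitian matrix and $c$ any vector. Keep the other hypotheses on (4), and assume, as Kahan does for these results, that every $f_j^*Af_j=1$. Put

$$r_n=c-Ay_n,\qquad W(v)=v^*Av-2\operatorname{Re}v^*c .$$

Expansion gives $W(y_n+\xi q_n)=W(y_n)+|\xi-\eta_n|^2-|\eta_n|^2$, so

$$W(y_n)-W(y_{n+1})\ge(1-d^2)|\eta_n|^2 .\tag{5}$$

Here $W$ may be unbounded below, and the singular value argument is not available. We use the drift estimate instead; compare Chen, Li and Lu (2021) on coordinate descent.

Let $a=\max|f_i^*Af_j|\ge1$, and let $h$ be the largest $|\eta_m|$ for $n\le m<n+L$. For those $m$,

$$|q_m^*r_n|=\Bigl|\,\eta_m+\sum_{n\le k<m}(1+\delta_k)(q_m^*Aq_k)\eta_k\Bigr|\le2aLh .$$

Only finitely many bases can be drawn from the $f$'s. So there is a constant $\kappa$ such that $\|v\|\le\kappa\max_f|f^*v|$ for all $v$, with $f$ ranging over any one such basis. Hence $\|r_n\|\le2aL\kappa h$, and (5) yields Kahan's inequality

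$$W(y_{n+L})\le W(y_n)-\beta\|r_n\|^2,\qquad\beta=\frac{1-d^2}{(2aL\kappa)^2}.\tag{6}$$

**Case 1: the system has no solution.** Then $\rho=\min_v\|c-Av\|>0$, and by (6) the value of $W$ falls by at least $\beta\rho^2$ in every $L$ steps. Since $|W(v)|\le\|A\|\,\|v\|^2+2\|c\|\,\|v\|$, the norm $\|y_n\|$ eventually exceeds a fixed positive multiple of $\sqrt n$.

If $A$ is moreover positive semi-definite, write $c=Ay+s$ with $As=0$ and $\|s\|=\rho$. The vectors $x_n=B(y-y_n)$ follow (1), except that each step adds a vector $-(1+\delta_n)(q_n^*s)p_n$ of length at most $2\varphi\rho$. The steps of (1) are linear and lengthen no vector, so

$$\|x_{n+L}\|\le\lambda\|x_n\|+2L\varphi\rho .$$

As $r_n=B^*x_n+s$, it follows that

$$\limsup_{n\to\infty}\|r_n\|\le\Bigl(1+\frac{2L\varphi\|B\|}{1-\lambda}\Bigr)\rho .$$

The steps are then bounded, and $\|y_n\|=O(n)$.

**Case 2: the system has a solution $y$.** Put

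$$E_n=(y-y_n)^*A(y-y_n)=W(y_n)-W(y),$$

which never increases. If $\alpha$ is the least modulus of a non-zero eigenvalue of $A$, then $\|r_n\|^2\ge\alpha|E_n|$. With $\gamma=\min(\alpha\beta,\tfrac12)$, inequality (6) gives

$$E_{n+L}\le E_n-\gamma|E_n| .$$

If some $E_n$ is negative, then $|E_{n+kL}|\ge(1+\gamma)^k|E_n|$. Since $|E_m|\le\|A\|\,\|y-y_m\|^2$, the iterates diverge exponentially.

If no $E_n$ is negative, then $E_n\to0$ geometrically. By (5) the steps do so too, and by (6) so do the residuals. The iterates then converge geometrically to a solution.

Finally, suppose that $A$ is indefinite and that the $q_n$ and $\delta_n$ are fixed in advance. Then $y-y_n$ is a linear function of $y-y_1$, so the starting errors that give bounded sequences form a subspace. This subspace contains no $v$ with $v^*Av<0$, so its codimension is at least the number of negative eigenvalues of $A$. From every starting error outside it, and hence from almost every $y_1$, the iteration diverges exponentially.
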